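# A Self-Electing Committee Mechanism for Decentralized Federated Learning with Optimal Lifetime and Convergence Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Committee-based federated learning replaces the server by a small group of clients that aggregates gradients and elects its own successor. Byzantine members can bias an election and use the seats they gain to bias the next one. We determine how long such a system can survive against an unbounded adversary that corrupts a changing $\varepsilon$-fraction of a large population, with no randomness beacon. If a committee of size $C$ fails once a $\theta$-fraction of it is Byzantine, the best possible lifetime is $\exp((\mathcal E+o(1))C)$ rounds, where

$$\mathcal E=\inf_{\varepsilon=b_0\le b_1\le\dots\le b_k=\theta}\ \sum_{j=1}^k(1-b_{j-1})\,D(b_j\|\varepsilon)$$

and $D$ is the binary relative entropy. One polynomial-time election attains this lifetime for all $\varepsilon<\theta<1$, and a matching attack applies to every election protocol. In contrast, if the population is exponentially large in $C$, every election by a single simultaneous ballot fails within a number of rounds independent of $C$. Combining our election with a distance-based filter gives a serverless training algorithm with asymptotically minimal committee size and order-optimal error floor.

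## 1 Introduction

Most defenses in Byzantine-robust Federated Learning (FL) rely on a server that samples clients fairly and aggregates their gradients correctly. Che, Li, Chen, He and Zheng [1] proposed to remove it. In their framework, CMFL, a committee scores the uploaded gradients, aggregates some of them, and uses the scores to appoint the next committee.

This design needs every committee in a long succession to have an honest majority. The convergence theorem of [1] does not address that requirement, since its assumptions involve no Byzantine clients. The requirement is delicate because the elections depend on one another. An adversary that does slightly better than chance in one election has more influence over the next. It is therefore unclear which elections keep this feedback under control, and how many additional members are needed to do without a trusted party.

We answer both questions and use the answer to build Veto Election based Federated Learning (VEFL). Its election starts from the list of all possible committees. The members repeatedly partition the list together and take turns striking out one part. Our contributions are the following.

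- We determine the optimal lifetime exponent $\mathcal E$ of a self-electing committee. Surviving $T$ rounds with probability $1-\delta$ takes $(1+o(1))\ln(T/\delta)/\mathcal E$ members, however large the population is.
- We show that a $\beta$-fraction of the members can raise an event of probability $\mu$ only to about $\mu^{1-\beta}$ in the veto election. This matches the exponent in the lower bound of Goldreich, Goldwasser and Linial [12], for all $\beta<1$ and all $\mu$ at once.
- We prove that in very large populations no one-ballot election, whatever its scoring rule, does better than letting each member appoint an heir.
- We prove that VEFL converges to the optimal error floor, up to a constant factor, under Byzantine attacks on both gradients and elections.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 describes VEFL, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

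## 2 Related Work

Robust aggregation at a trusted server has been studied extensively since Krum [4]. Karimireddy et al. [3] showed that gradient heterogeneity $\nu^2$ forces a squared gradient norm of order $\varepsilon\nu^2$. The closest FL result is due to Allouah et al. [2]. They show that a server sampling $\ln(T/\delta)/D(\theta\|\varepsilon)$ clients per round keeps the sampled Byzantine fraction at most $\theta$, and they obtain an error floor proportional to $\theta$. Our gradient filter adapts the majority-ball tests of Hsu and Sabato [6] and Alistarh et al. [5].

Among serverless designs, Giskard [7] derives logarithmic-size committees from an agreed seed and tolerates a static adversary. Benhamouda et al. [8] maintain evolving committees using cryptography. Gaži, Quader and Russell [9] study the compounding of bias in iterated blockchain beacons and give conditions under which it stays controlled. These works give sufficient conditions for security, whereas we optimize over all protocols.

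Our model combines the full-information model of Ben-Or and Linial [10] with mobile faults [11]. For a single selection, Goldreich, Goldwasser and Linial [12] proved that a $\beta$-fraction of the players can hit some set of density $\mu$ with probability $\mu^{1-\beta}$. Their protocols attain this exponent for two players, and the exponent $1-O(\beta)$ for many. Gradwohl, Vadhan and Zuckerman [13] gave nearly optimal protocols for a dishonest majority. Iterating such protocols already gives some exponential lifetime for suitable parameters. To reach the optimal lifetime we use the exact exponent, simultaneously in $\beta$ and $\mu$, for a growing number of players. We know of no earlier protocol with that property.

Shrinking a universe by successive hash constraints is an idea of [12], and our attack is a multi-election version of their lower bound. We use the two-source extractors of [16], [17]. Extractors were applied to collective sampling in [14]. Our result on ballots is related to the impossibility of condensing symbol-fixing sources in one shot [15].

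## 3 Background

### 3.1 Federated Learning

There are $K$ clients with objectives $F_k:\mathbb R^d\to\mathbb R$, and the goal is to minimize $F=\frac1K\sum_kF_k$. Client $k$ can draw a fresh stochastic gradient $g_k(w)$ with mean $\nabla F_k(w)$.

In CMFL, member $c$ reports a score $\mathcal P_k^c$ for candidate $k$, and candidates are ranked by $\sum_c1/\mathcal P_k^c$. A single Byzantine member who knows the other reports can make these sums equal to any sufficiently large numbers. It then dictates the ranking, which determines both the aggregated gradients and the next committee. A different mechanism is therefore needed.

### 3.2 Problem Formulation

Fix $0<\varepsilon<\theta<1$. A *committee* is an ordered tuple of $C$ distinct clients, whose positions we call *seats*. Let $\Omega$ be the set of committees. The adversary first chooses a set $B_1$ of at most $\varepsilon K$ clients. The founding committee $S_1$ is then drawn uniformly, as in [1]. Round $t$ proceeds as follows.

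1. Knowing $S_t$ and the entire past, the adversary secretly fixes a set $B_{t+1}$ of at most $\varepsilon K$ clients.
2. The members of $S_t$ perform finitely many broadcast steps. In each step, the honest members send independent messages whose laws are determined by their data and the public history. The Byzantine members, $S_t\cap B_t$, see these messages and then send whatever they like.
3. The committee $S_{t+1}$ is computed from the public history.

A rule for steps 2 and 3 is a *self-election protocol*. It is a *ballot protocol* if each round has only one broadcast step. In the lower bounds, message alphabets are finite but arbitrarily large.

The adversary is computationally unbounded and knows all the data. Corruption takes one round to come into effect, since otherwise the adversary could simply corrupt the sitting committee. Define

$$\beta_t=|S_t\cap B_t|/C,\qquad \tau=\min\{t:\beta_t\ge\theta\}.$$

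We call $\tau$ the *capture time*. For the analysis, the process is continued formally after $\tau$.

## 4 Veto Election based Federated Learning

### 4.1 Framework of VEFL

In each round only the committee is active. Its members compute gradients, filter them, update the model and elect their successors. Scores decide which gradients are used but play no part in the election.

### 4.2 Committee Mechanism

#### 4.2.1 Scoring System

Let $\hat g_1,\dots,\hat g_C$ be the submitted gradients. The score $s_i$ is the smallest radius of a closed ball centered at $\hat g_i$ that contains more than $C/2$ of them.

#### 4.2.2 Selection Strategy

Given a parameter $\lambda>0$, the committee accepts the set

$$A=\{i:s_i\le\max(\lambda,\min_js_j)\}$$

and forms $\bar g=|A|^{-1}\sum_{i\in A}\hat g_i$.

#### 4.2.3 Election Strategy

We use the following consequence of [17, Theorem 1.3], which extends [16].

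**Fact 1.** *There are constants $c_1,c_2>0$ such that, for all large $\ell$, some polynomial-time function maps two $\ell$-bit strings to at least $\log_2\ell$ bits and has the following property. On independent inputs of min-entropy at least $(\log_2\ell)^{c_1}$, its output is within total variation distance $\ell^{-c_2}$ of uniform.*

Assume $C\ge2$ and $N:=|\Omega|\ge2C$. Let $q$ be the power of two in $[C,2C)$, and put $\rho=1-1/q$. Let $J$ be the largest integer with $N\rho^J\ge q$. For $r\ge1$, set

$$\ell_r=(q+r)^{c_3},\qquad k_r=\lceil(\log_2\ell_r)^{c_1}\rceil,\qquad \delta_r=(q+r)^{-2},$$

where $c_3$ is a sufficiently large absolute integer. Truncating the output in Fact 1 gives a function $\mathrm{Ext}_r:\{0,1\}^{\ell_r}\times\{0,1\}^{\ell_r}\to\mathbb Z_q$ with error at most $\delta_r$ at min-entropy $k_r$. The choice of $c_3$ also ensures

$$q^2\,2^{k_r-\lfloor\ell_r/C\rfloor}\le\delta_r.\tag{1}$$

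**Algorithm 1 (Veto election).** Let $\mathcal L_J$ list $\Omega$ in lexicographic order. For $r=J,J-1,\dots,1$:

1. **Arrange.** Write $\mathcal L_r$ column by column in an array whose rows are indexed by $\mathbb Z_q$. The last column may be incomplete.
2. **Partition.** Every member broadcasts $\lfloor\ell_r/C\rfloor$ random bits. Let $y$ be their concatenation, padded to length $\ell_r$.
3. **Veto.** The member in seat $1+(r\bmod C)$ broadcasts a uniform $v\in\mathbb Z_q$.
4. **Delete.** In each column $x$, delete the entry in row $\mathrm{Ext}_r(x,y)+v$, if there is one. The remaining entries, in order, form $\mathcal L_{r-1}$.

Elect the first entry of $\mathcal L_0$. Missing or malformed messages are read as zeros.

Put $n_r=N\rho^{J-r}$, so that $q\le n_0<2q$. The length $|\mathcal L_{r-1}|$ differs from $\rho|\mathcal L_r|$ by less than one, and hence $\big||\mathcal L_r|-n_r\big|<q$. Thus $\mathcal L_0$ is nonempty, and the column indices in step $r$ fit in $\ell_r$ bits. The lists are never stored (Section 5.3).

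#### 4.2.4 Committee Consensus Protocol

We treat consensus as a black box. As long as $\beta_t<\theta$, it provides synchronous authenticated broadcast whose record every client can read. The honest-majority requirement of [1] corresponds to $\theta=1/2$. The threshold for agreement without cryptography is $\theta=1/3$ [18].

### 4.3 Training Algorithm

**Algorithm 2 (VEFL).** Fix $w_1$ and a step size $\eta$. For $t=1,\dots,T$:

1. Each member of $S_t$ broadcasts a stochastic gradient at $w_t$.
2. The members compute $\bar g_t$ by the selection strategy and set $w_{t+1}=w_t-\eta\bar g_t$.
3. They elect $S_{t+1}$ by Algorithm 1.

## 5 Theoretical Analysis

### 5.1 Lifetime Analysis

#### 5.1.1 Definition

Write $D(b\|\varepsilon)=b\ln\frac b\varepsilon+(1-b)\ln\frac{1-b}{1-\varepsilon}$.

**Definition 1 (Lifetime Exponent).** Let

$$\mathcal E=\mathcal E(\varepsilon,\theta)=\inf\Big\{\sum_{j=1}^k(1-b_{j-1})D(b_j\|\varepsilon)\ :\ k\ge1,\ \varepsilon=b_0\le\dots\le b_k=\theta\Big\}.$$

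The sequence $(b_j)$ describes a gradual takeover. Winning a $b_j$-fraction of the seats by chance costs $D(b_j\|\varepsilon)$ per seat in the exponent. An adversary that already holds a $b_{j-1}$-fraction pays only the share $1-b_{j-1}$ of that cost.

#### 5.1.2 Lifetime Result and Analysis

**Theorem 1 (Bias of One Election).** *There is an absolute constant $c_0$ such that the following holds with $\Lambda(x)=\exp(c_0(1+\ln x)^{c_0})$. Let $\psi:\Omega\to[0,1]$ be fixed before the election and have average at most $\mu\in(0,1]$. If $\beta C<C$ members are Byzantine, the outcome $S$ of Algorithm 1 satisfies*

$$\mathbb E\,\psi(S)\le\Lambda\big(C+\ln(1/\mu)\big)\,\mu^{1-\beta}.$$

The factor $\Lambda$ does not depend on $|\Omega|$. Our main result follows.

**Theorem 2 (Optimal Lifetime).** *Fix $0<\varepsilon<\theta<1$ and $\gamma>0$. There are integers $C_0$ and $\kappa$ such that the following hold for all $C\ge C_0$, $K\ge C_0C$ and $T\ge1$.*

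*(a) With Algorithm 1, every adversary has*

$$\Pr[\tau\le T]\le T\,e^{-C(\mathcal E-\gamma)}.$$

*(b) For every self-election protocol, some adversary has*

$$\Pr[\tau\le T]\ge1-\exp\Big(-\Big\lfloor\frac{T-1}{\kappa}\Big\rfloor e^{-C(\mathcal E+\gamma)}\Big).$$

**Corollary 1 (Optimal Committee Size).** *Let $T\to\infty$, $0<\delta\le1/2$ and $K/\ln(T/\delta)\to\infty$. The smallest $C$ for which some protocol guarantees $\Pr[\tau\le T]\le\delta$ is $(1+o(1))\ln(T/\delta)/\mathcal E$, and Algorithm 1 attains this asymptotic size.*

**The cost of removing the server.** A trusted sampler has exponent $D(\theta\|\varepsilon)$. In comparison,

$$(1-\theta)D(\theta\|\varepsilon)\le\mathcal E<(1-\varepsilon)D(\theta\|\varepsilon).$$

The lower bound comes from the last term of the sum. For the upper bound, the sequence $(\varepsilon,\varepsilon+s,\theta)$ costs $(1-\varepsilon-s)D(\theta\|\varepsilon)+O(s^2)$. So the best attack always spans several elections. For $\theta\le1/2$, self-election at most doubles the committee.

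The last two terms of the sum give sharper bounds, with minima over $b\in[\varepsilon,\theta]$:

$$\min_b\,(1-b)\big[D(b\|\varepsilon)+D(\theta\|\varepsilon)\big]\le\mathcal E\le\min_b\big[(1-\varepsilon)D(b\|\varepsilon)+(1-b)D(\theta\|\varepsilon)\big].$$

For $\varepsilon=0.1$ and $\theta=1/2$, they give $0.442<\mathcal E<0.445$, while $D(\theta\|\varepsilon)\approx0.511$. Asymptotically, the committee must be about 15% larger.

**Effect of slower corruption.** Suppose corruption takes any fixed number of rounds to come into effect. Part (a) still holds, and Appendix B shows that part (b) holds with $(1-\varepsilon)D(\theta\|\varepsilon)$ in place of $\mathcal E$. The gap to a trusted sampler therefore persists.

The next theorem shows that interaction within a round cannot be dispensed with.

**Theorem 3 (Failure of Ballots).** *For every $\varepsilon\in(0,1)$, $t\ge1$ and $\gamma>0$, there is a constant $c$ such that the following holds. If $\ln K\ge cC$, then for every ballot protocol some adversary achieves*

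$$\mathbb E\,\beta_t\ge1-(1-\varepsilon)^t-\gamma.$$

*Consequently, $\Pr[\tau>t]\le((1-\varepsilon)^t+\gamma)/(1-\theta)$.*

This is tight. If every member nominates a uniformly random heir, and vacancies caused by collisions are filled arbitrarily, then $\mathbb E\beta_t\le1-(1-\varepsilon-C/K)^t$. In this regime ballots last $O(1/\varepsilon)$ rounds for fixed $\theta$, while Algorithm 1 lasts exponentially long with the same $C$ and $K$.

### 5.2 Convergence Analysis

#### 5.2.1 Assumptions

**Assumption 1 (Smoothness).** $F$ is $L$-smooth and $F^*=\inf F>-\infty$. Put $\Delta=F(w_1)-F^*$.

**Assumption 2 (Bounded Noise and Heterogeneity).** For a known $\nu>0$ and all $w$,

$$\frac1K\sum_k\mathbb E\|g_k(w)-\nabla F(w)\|^2\le\nu^2.$$

#### 5.2.2 Convergence Result and Analysis

**Theorem 4 (Convergence of VEFL).** *Fix $0<\varepsilon<\theta<1/2$ and $0<\gamma<\mathcal E$. There is a constant $C_0$ such that the following holds under Assumptions 1 and 2. Let $0<\delta\le1/2$, $K\ge C_0C$ and*

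$$C\ge\max\Big\{C_0,\frac{\ln(T/\delta)}{\mathcal E-\gamma}\Big\},\qquad \eta=\frac1L,\qquad \lambda=\frac{8\nu}{\sqrt{(1-2\theta)\varepsilon}}.$$

*Against every adversary, $\Pr[\tau>T]\ge1-\delta$ and, for an absolute constant $c$,*

$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|^2\ \Big|\ \tau>T\Big]\le\frac{2L\Delta}T+\frac{c\,\varepsilon\nu^2}{1-2\theta}.$$

*If $F$ is also $\mu_F$-strongly convex, then*

$$\mathbb E[F(w_{T+1})-F^*\mid\tau>T]\le\Big(1-\frac{\mu_F}L\Big)^T\Delta+\frac{c\,\varepsilon\nu^2}{\mu_F(1-2\theta)}.$$

**Optimality of the floor.** For fixed $\theta$, the floor matches the lower bound $\Omega(\varepsilon\nu^2)$ of [3]. That bound holds even with a trusted server and a fixed Byzantine set.

To reach the same floor, the guarantee of [2] needs a tolerated fraction of $O(\varepsilon)$, and hence $\Omega(\varepsilon^{-1}\ln(T/\delta))$ sampled clients. For large $T$, Theorem 4 replaces the coefficient $\varepsilon^{-1}$ by about $1/\mathcal E$, which is $O(1/\ln(1/\varepsilon))$ as $\varepsilon\to0$. It also accounts for the adversary's ability to bias which honest clients are elected.

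### 5.3 Complexity Analysis

**Computation.** Scoring takes $O(C^2d+C^2\log C)$ operations. The election winner is found by undoing the deletions. Number positions from zero. Position $p$ of $\mathcal L_{r-1}$ comes from column $\lfloor p/(q-1)\rfloor$ of $\mathcal L_r$, and one evaluation of $\mathrm{Ext}_r$ identifies its row. The election therefore takes time polynomial in $C$ and $\ln K$.

**Communication.** Training uses $C$ broadcasts of a $d$-dimensional vector. The election uses $2J\le4C^2\ln K$ broadcast steps and $\mathrm{poly}(C,\ln K)$ bits, independently of $d$. The constants inherited from Fact 1 are large, so we make no claim of practical speed.

## 6 Conclusion

A committee can renew itself for $\exp((\mathcal E+o(1))C)$ rounds without a server or a beacon, and no protocol lasts longer. The same mechanism supports learning at the order-optimal Byzantine error floor. In very large populations, a single ballot cannot replace it. Two questions remain open: how few broadcast steps suffice to attain $\mathcal E$, and what the exact exponent is when corruption takes several rounds.

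## Appendix A: Proof of Theorem 1

### A.1 Definition and Lemma

The *mass* of a set of entries is the sum of $\psi$ over it. Let $G_r$ be the mass of $\mathcal L_r$. Clearly $G_{r-1}\le G_r$, and the outcome satisfies $\psi(S)\le G_0$.

**Lemma 1 (One Veto).** *Conditionally on everything before step $r$,*

$$\mathbb E\,G_{r-1}\le(\rho+2\delta_r)G_r+2^{k_r}.$$

*If the vetoing member is honest, then $\mathbb E\,G_{r-1}=\rho G_r$.*

### A.2 Proof of Lemma 1

An honest $v$ is uniform and is drawn after $y$, so it deletes each entry with probability $1/q$. This proves the second claim.

For the first claim, write $k=k_r$ and $\delta=\delta_r$. Call a row *heavy* if its mass is at least $2^k$. For a heavy row $a$, let $X_a$ be a column index drawn with probability proportional to the value of $\psi$ in that row. Since $\psi\le1$, the min-entropy of $X_a$ is at least $k$.

Call $y$ *bad* if some heavy row $a$ and some $u\in\mathbb Z_q$ satisfy

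$$\Pr[\mathrm{Ext}_r(X_a,y)=u]<1/q-\delta.$$

For fixed $(a,u)$, fewer than $2^k$ strings have this property. Otherwise $X_a$ and the uniform distribution on those strings would contradict the extractor guarantee. So there are at most $q^22^k$ bad strings.

Fix one honest member. The string $y$ can be bad only if this member's block equals the corresponding block of a bad string. By (1), this has probability at most $\delta$, whatever the other members send.

If $y$ is not bad, every choice of $v$ deletes at least a $(1/q-\delta)$-fraction of the mass of each heavy row. The other rows have total mass at most $q2^k$. Since $0\le1/q-2\delta\le1/q$, the expected deleted mass is at least

$$(1-\delta)(1/q-\delta)(G_r-q2^k)_+\ge(1/q-2\delta)G_r-2^k.\qquad\square$$

### A.3 Proof of the Theorem

Let $R$ be the largest $r\in\{0,\dots,J\}$ with $\rho^r\ge\mu$. Then $R\le q\ln(1/\mu)$ and $\mu n_R\le n_0<2q$.

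**Steps $J,\dots,R+1$.** Put $u_r=\mathbb EG_r/n_r$. We have $u_J\le\mu$, and Lemma 1 gives

$$u_{r-1}\le(1+4\delta_r)u_r+2^{k_r}/n_{r-1}.$$

Because $\sum_r\delta_r\le1/2$, the product of the factors $1+4\delta_r$ is below $8$. Therefore

$$\mathbb EG_R\le16q+8\sum_{i\ge0}2^{k_{R+1+i}}\rho^i.\tag{2}$$

Use $q+R+1+i\le(q+R+1)(1+i/q)$ and $\rho^i\le e^{-i/q}$. For an absolute constant $c$, the sum in (2) is at most

$$e^{c\ln^{c_1}(q+R+1)}\sum_{i\ge0}e^{c\ln^{c_1}(1+i/q)-i/q}.$$

The last series is $O(q)$, and $q+R+1$ is at most polynomial in $C+\ln(1/\mu)$. For a large enough $c_0$, the right side of (2) is thus at most $\frac18\Lambda(C+\ln(1/\mu))$.

**Steps $R,\dots,1$.** The veto rotates through the seats, so at least $(1-\beta)R-C$ of these vetoes are honest. Each honest veto multiplies the expected mass by $\rho$, and the other vetoes cannot increase it. Since $\rho^{-C}\le4$,

$$\mathbb EG_0\le4\rho^{(1-\beta)R}\,\mathbb EG_R.$$

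If $R<J$, then $\rho^R<2\mu$, and the theorem follows from the bound on (2). If $R=J$, then $G_R\le\mu n_0\rho^{-J}$ and $\rho^J\ge\mu$. In that case

$$\mathbb EG_0\le8q\mu\rho^{-\beta J}\le8q\mu^{1-\beta},$$

which also suffices. $\square$

## Appendix B: Proof of Theorem 2

### B.1 Definition and Lemma

Let $D_+(b)=D(b\|\varepsilon)$ for $b\ge\varepsilon$, and $D_+(b)=0$ otherwise. The *cost* of a sequence $b_0,\dots,b_k\in[0,1]$ is $\sum_{j=1}^k(1-b_{j-1})D_+(b_j)$.

**Lemma 2 (Cost from an Arbitrary Start).** *If $b_0,\dots,b_{k-1}<\theta\le b_k$, the cost is at least $\mathcal E-\mathcal E/((1-\theta)k)$.*

### B.2 Proof of Lemma 2

First consider any sequence that starts at $\varepsilon$ and ends at or above $\theta$. Stop it at its first term that is at least $\theta$, lower that term to $\theta$, and remove every term that is not a new maximum. The predecessor of a retained term can only increase, so the cost does not increase. The result is admissible in Definition 1. Hence the original cost is at least $\mathcal E$.

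Now let the sequence in the lemma have cost $V$, where we may assume $V\le\mathcal E$. Some $j\ge1$ has $D_+(b_j)\le\mathcal E/((1-\theta)k)$. The sequence $(\varepsilon,b_j,\dots,b_k)$ has cost at most $D_+(b_j)+V$ and at least $\mathcal E$. $\square$

### B.3 Proof of the Theorem

**Part (a).** By Hoeffding's bound for sampling without replacement [19], at most an $e^{-CD_+(b)}$ fraction of all committees have exactly $bC$ members in $B_{t+1}$. Put $\Lambda_C=\Lambda(C+C\ln(1/\varepsilon))$. Theorem 1 gives

$$\Pr[\beta_{t+1}=b\mid\text{the past before the election}]\le\Lambda_C\,e^{-C(1-\beta_t)D_+(b)}.\tag{3}$$

This is trivially true when $\beta_t=1$. If we set $\beta_t=0$ for $t\le0$, it holds for every integer $t$, because $S_1$ is uniform.

Take $k=\lceil\sqrt C\rceil$. On the event $\tau=t$, the vector $(\beta_{t-k},\dots,\beta_t)$ is one of at most $(C+1)^{k+1}$ sequences covered by Lemma 2. Multiplying (3) along each sequence gives

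$$\Pr[\tau=t]\le(C+1)^{k+1}\Lambda_C^k\exp\Big(-C\mathcal E+\frac{C\mathcal E}{(1-\theta)k}\Big)=e^{-C\mathcal E+o(C)}.$$

The $o(C)$ term does not depend on $K$, $t$ or the adversary. Summing over $t\le T$ proves (a).

**Part (b).** Start from a nearly optimal sequence in Definition 1. Lower its first term slightly and raise its last term slightly. By continuity, we obtain $0<\varepsilon'=b_0\le\dots\le b_k<1$ with $\varepsilon'<\varepsilon$, $b_k>\theta$ and

$$\sum_{j=1}^k(1-b_{j-1})D(b_j\|\varepsilon')\le\mathcal E+\gamma/2.\tag{4}$$

*A planted law.* Let $h$ be the public history at the start of a round, and let $b\in(0,1)$. Define a law $Q_{h,b}$ on pairs $(M,B)$ as follows. First draw the transcript $M$ of the round as if all members were honest. Then place clients in $B$ independently, with probability $b$ for those elected by $M$ and probability $\varepsilon'$ for all others.

Comparing the conditional law of $B$ with the product law of parameter $\varepsilon'$ bounds the mutual information:

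$$I(B;M)\le\mathbb E_M\,\mathrm{KL}\big(Q_{h,b}(B\mid M)\,\big\|\,\mathrm{Ber}(\varepsilon')^{\otimes K}\big)=C\,D(b\|\varepsilon').$$

List the messages as $M_1,M_2,\dots$, ordered by step and then by seat. Let $I_i(h,b)$ be the sum of $I(B;M_n\mid M_{<n})$ over the messages of seat $i$. By the chain rule,

$$\sum_{i=1}^CI_i(h,b)\le C\,D(b\|\varepsilon').\tag{5}$$

*The attack.* An attempt occupies rounds $s,\dots,s+k$. In round $s+j$, the adversary draws $B=B_{s+j+1}$ from its marginal under $Q_{h,b_j}$. It draws each Byzantine message from $Q_{h,b_j}(M_n\mid M_{<n},B)$. For now we ignore the limit on $|B|$.

Fix the past before round $s$. Let $P$ be the resulting law of the transcripts and sets during the attempt. Let $Q$ be the law obtained by instead drawing the whole pair $(M,B)$ from $Q_{h,b_j}$ in round $s+j$.

*The divergence.* Reveal $B$ first in each round, and then the messages in order. The conditional laws under $P$ and $Q$ agree except at honest messages. For an honest message, $P$ uses $Q_{h,b_j}(M_n\mid M_{<n})$, whereas $Q$ also conditions on $B$. The chain rule for relative entropy gives

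$$\mathrm{KL}(Q\|P)=\sum_{j=0}^k\mathbb E_Q\sum_{i=1}^C\mathbf 1\{\text{seat }i\text{ is honest in round }s+j\}\,I_i(h_{s+j},b_j).$$

The term $j=0$ vanishes by (5). For $j\ge1$, the quantity $I_i$ depends only on the public history. Under $Q$, given that history, each seat is honest with probability exactly $1-b_{j-1}$. So (4) and (5) give

$$\mathrm{KL}(Q\|P)\le C(\mathcal E+\gamma/2).$$

*The success probability.* Let $\mathcal A$ be the event that all $k+1$ drawn sets have size at most $\varepsilon K$ and that $\beta_{s+k+1}\ge\theta$. Under $Q$, each size is stochastically at most $C+\mathrm{Bin}(K,\varepsilon')$, and $C\beta_{s+k+1}$ has law $\mathrm{Bin}(C,b_k)$. Hence $Q(\mathcal A)\to1$ as $C$ and $K/C$ grow, uniformly over protocols and histories.

The data processing inequality gives

$$\mathrm{KL}(Q\|P)\ge Q(\mathcal A)\ln\frac1{P(\mathcal A)}-\ln2.$$

Thus $P(\mathcal A)\ge e^{-C(\mathcal E+\gamma)}$ when $C_0$ is large enough.

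To respect its budget, the adversary replaces an oversized set by the empty set and abandons the attempt. This does not affect $\mathcal A$. With $\kappa=k+1$, it completes $\lfloor(T-1)/\kappa\rfloor$ attempts by round $T$. Each succeeds with conditional probability at least $e^{-C(\mathcal E+\gamma)}$, which proves (b). $\square$

**Proof of Corollary 1.** Sufficiency follows from (a).

For necessity, fix $\alpha\in(0,1)$ and take $\gamma=\alpha\mathcal E$. Suppose $C_0\le C\le(1-\alpha)\ln(T/\delta)/\mathcal E$. For large $T$,

$$\lfloor(T-1)/\kappa\rfloor\, e^{-C(\mathcal E+\gamma)}\ge\frac{\delta}{2\kappa}(T/\delta)^{\alpha^2}\ge2\delta.$$

By (b), capture has probability at least $1-e^{-2\delta}>\delta$. If $C<C_0$, let the adversary behave honestly and corrupt a fresh uniformly random set of size $\lfloor\varepsilon K\rfloor$ in each round. For large $K$, each committee is entirely Byzantine with conditional probability at least $(\varepsilon/2)^{C_0}$. The capture probability then tends to one. $\square$

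**Slower corruption.** Suppose $B_{t+m}$ must be fixed at the start of round $t$. For $m$ rounds, the adversary behaves honestly and fixes independent sets with law $\mathrm{Ber}(\varepsilon')^{\otimes K}$. It then treats the next $m$ rounds as one long round and uses the planted law with $b$ slightly above $\theta$. Under $Q$, each speaker is honest with probability $1-\varepsilon'$, independently of the transcript and the planted set. The calculation above gives $\mathrm{KL}(Q\|P)\le(1-\varepsilon')CD(b\|\varepsilon')$. The rest of the proof applies with $\kappa=2m$.

## Appendix C: Proof of Theorem 3

### C.1 Definition and Lemma

Fix $\zeta\in(0,\varepsilon/4)$ and set

$$\varepsilon'=\varepsilon-2\zeta,\qquad m=\lceil(\varepsilon')^{-C}\ln(1/\zeta)\rceil,\qquad\alpha=\zeta/(Cm^2).$$

Fix a public history. Let $x=(x_1,\dots,x_C)$ be independent honest ballots, and let $f(x)$ be the committee they elect.

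A client $u$ is *popular* if $\Pr[u\in f(x)]\ge C/(\zeta K)$. There are at most $\zeta K$ popular clients.

For a set $Z$ of seats, let $x_{-Z}$ denote the ballots of the other seats. A client $u$ is *rare* for $(Z,x_{-Z})$ if $\Pr[u\in f(x)\mid x_{-Z}]\le\alpha$. At most $C/\alpha$ clients are not rare.

Let $Z$ be random, independent of $x$, and contain each seat with probability at least $b\in[0,1]$. Call $x$ *exceptional* if some non-popular $u\in f(x)$ has $\Pr_Z[u\text{ is rare}]<b-\zeta$.

**Lemma 3 (Few Exceptional Ballots).** *If $\ln K\ge cC$ for a sufficiently large $c=c(\varepsilon,\zeta)$, then $x$ is exceptional with probability at most $\zeta$.*

### C.2 Proof of Lemma 3

Let $\pi$ be the probability that $x$ is exceptional. For exceptional $x$, let $Y=Y(x)$ be the first client witnessing this, and put $Y=\bot$ otherwise. Every value other than $\bot$ has probability below $C/(\zeta K)$. Hence the entropy satisfies $H(Y)\ge\pi\ln(\zeta K/C)$.

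For fixed $Z$, the chain rule gives

$$H(Y\mid x_{-Z})=\sum_{i\in Z}I(Y;x_i\mid x_{-Z},x_{<i})\ge\sum_{i\in Z}I(Y;x_i\mid x_{<i}).$$

The inequality holds because $I(Y;x_i\mid W)=H(x_i)-H(x_i\mid Y,W)$ for any collection $W$ of other ballots. Averaging over $Z$ yields $\mathbb E_ZH(Y\mid x_{-Z})\ge bH(Y)$.

For an upper bound, first reveal whether $Y$ is a rare client. By the choice of $Y$, this event has probability at most $(b-\zeta)\pi$ over $(x,Z)$. Otherwise $Y$ takes at most $1+C/\alpha$ values. Therefore

$$\mathbb E_ZH(Y\mid x_{-Z})\le\ln2+\ln(1+C/\alpha)+(b-\zeta)\pi\ln K.$$

Combining the bounds gives $\zeta\pi\ln K\le\ln(4C^2/(\alpha\zeta))$. The right side is $O_{\varepsilon,\zeta}(C)$, which proves the lemma. $\square$

### C.3 Proof of the Theorem

**An ideal process.** In this process all ballots follow the honest law, independently of the Byzantine seats given the public history. Initially, each seat is Byzantine independently with probability $\varepsilon'$. Given the Byzantine seats $Z$ and the ballots $x$, the next Byzantine members are chosen as follows.

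- If $x$ is exceptional for the law of $Z$ given the history, all members of $f(x)$ are Byzantine.
- Otherwise, the popular and rare members are Byzantine. Each remaining member is Byzantine independently with probability $\varepsilon'$.

In round $j$ we define exceptional ballots with $b=b_j$, where

$$b_1=\varepsilon',\qquad b_{j+1}=\varepsilon'+(1-\varepsilon')(b_j-\zeta).$$

Observing $x$ does not change the law of $Z$. By induction, each seat in round $j$ is therefore Byzantine with probability at least $b_j$, given the public history. The recursion gives $b_t\ge1-(1-\varepsilon')^t-t\zeta$.

**The real adversary.** In each round it draws a set $U$ containing every client independently with probability $\varepsilon'$. It takes the next corrupt set to be $U$ together with the popular clients. The set $B_1$ is drawn like $U$. For large $K$, the budget is exceeded with probability at most $\zeta$, in which case the adversary gives up.

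After seeing $x_{-Z}$, it draws $m$ independent honest completions $x^{(1)},\dots,x^{(m)}$ of the ballots. Let $R_a$ be the set of rare members of $f(x^{(a)})$. If $R_a\subseteq U$, it accepts completion $a$ with probability $(\varepsilon')^{C-|R_a|}$, and otherwise it rejects it. It submits the first accepted completion, and gives up if there is none.

**Comparison.** A rare member of one completion appears in another given completion with probability at most $\alpha$. So the sets $R_a$ are pairwise disjoint except with probability at most $m^2C\alpha=\zeta$.

Consider a modified experiment in which every completion uses fresh coins to decide whether its rare members belong to $U$. The two experiments can be coupled to agree whenever the sets $R_a$ are disjoint.

In the modified experiment, given all the completions, each is accepted independently with probability exactly $(\varepsilon')^C$. So some completion is accepted except with probability at most $\zeta$, and the first accepted one has the honest law. Acceptance is also independent of which non-rare clients lie in $U$. The popular and rare members of the elected committee are thus Byzantine, and each other member is Byzantine independently with probability $\varepsilon'$.

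This is the ideal transition unless $x$ is exceptional. By Lemma 3, the real and ideal transitions from any common state differ by at most $4\zeta$ in total variation. Coupling them round by round gives

$$\mathbb E\beta_t\ge1-(1-\varepsilon')^t-5t\zeta.$$

Choosing $\zeta$ small proves the first claim. Markov's inequality for $1-\beta_t$ proves the second. $\square$

## Appendix D: Proof of Theorem 4

### D.1 Definition and Lemma

Put $a=1/2-\theta$ and $p=a\varepsilon/8$, so that $\lambda=2\nu/\sqrt p$. Fix a round $t$. For every seat, including the Byzantine ones, draw an honest gradient $g_i$ from that client's data. Honest members submit $\hat g_i=g_i$. Define

$$e_i=g_i-\nabla F(w_t),\qquad\xi_i=e_i\mathbf 1\{\|e_i\|\le\lambda/2\}.$$

A seat is *regular* if it is honest and $\|e_i\|\le\lambda/2$. Let $\phi$ be the fraction of irregular seats. Let $R$ be the $\lceil aC\rceil$-th largest of the norms $\|e_i\|$, and put

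$$W=\Big\|\frac1C\sum_i\xi_i\Big\|+2\lambda\phi.$$

**Lemma 4 (Filter Error).** *If $\beta_t<\theta$, then $\|\bar g_t-\nabla F(w_t)\|\le3\max(\lambda/2,R)$. If also $R\le\lambda/2$, this error is at most $2W$.*

**Lemma 5 (Error under a Biased Election).** *For $C\ge C_0(\varepsilon,\theta)$,*

$$\mathbb E\big[\|\bar g_t-\nabla F(w_t)\|^2\,\mathbf 1\{\tau>t\}\big]\le65\lambda^2\varepsilon^2.$$

### D.2 Proof of the Lemmas

**Proof of Lemma 4.** Fewer than $\theta C+aC=C/2$ seats are Byzantine or have $\|e_i\|>R$. The remaining seats form a strict majority $H$, and their scores are at most $2R$.

Every accepted gradient has a strict majority within distance $\max(\lambda,2R)$, and this majority meets $H$. The gradient is therefore within $\max(\lambda,2R)+R$ of $\nabla F(w_t)$. This proves the first claim.

If $R\le\lambda/2$, the regular seats form a strict majority, so all of them are accepted. In the difference

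$$\sum_{i\in A}(\hat g_i-\nabla F(w_t))-\sum_{i=1}^C\xi_i,$$

the regular seats cancel, and each irregular seat contributes a vector of norm at most $2\lambda$. Dividing by $|A|>C/2$ proves the second claim. $\square$

**Proof of Lemma 5.** Condition on the past before the election of $S_t$, and assume $\tau\ge t$. This fixes $w_t$ and $B_t$. We first prove two tail bounds for a uniformly random committee.

*The tail of $W$.* For a uniform committee, $\mathbb Ee_i=0$ and $\mathbb E\|e_i\|^2\le\nu^2$. Hence

$$\mathbb E\phi\le\varepsilon+p,\qquad \|\mathbb E\xi_i\|\le2\nu^2/\lambda=\lambda p/2.$$

Under sampling without replacement, distinct centered vectors $\xi_i-\mathbb E\xi_i$ have nonpositive expected inner product. Their average therefore has expected norm at most $\nu/\sqrt C$, which is at most $\lambda p/2$ for $C\ge1/p$. Thus $\mathbb EW\le3\lambda\varepsilon$.

Changing the client and gradient in one seat changes $W$ by at most $3\lambda/C$. Reveal the seats one at a time. By swapping two clients, any two outcomes of one reveal can be coupled so that the full samples differ in at most two seats. The Doob martingale of $W$ thus has increments at most $6\lambda/C$. Azuma's inequality gives

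$$\Pr[W>4\lambda\varepsilon]\le e^{-\varepsilon^2C/72}.\tag{6}$$

*The tail of $R$.* For $x\ge1$, a uniform client has $\|e_i\|>x\lambda/2$ with probability at most $p/x^2$. By Maclaurin's inequality, $j$ specified seats all have this property with probability at most $(p/x^2)^j$. Taking $j=\lceil aC\rceil$ gives

$$\Pr[R>x\lambda/2]\le\binom Cj\Big(\frac p{x^2}\Big)^j\le\Big(\frac{ep}{ax^2}\Big)^j\le(ex^2)^{-aC}.\tag{7}$$

*The actual election.* For either event, apply Theorem 1 with $\psi(S)$ equal to its probability given the committee $S$, and with $\mu$ equal to the bound in (6) or (7). The electing committee has $\beta<1/2$. Also $\ln(1/\mu)$ is at least a positive constant times $C$. Hence $\Lambda(C+\ln(1/\mu))\le\mu^{-1/4}$ for large $C$, uniformly in $x$.

It follows that (6) and (7) hold for the elected committee with their right sides raised to the power $1/4$. This is also true for the uniform committee $S_1$.

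By Lemma 4, the expectation in Lemma 5, under our conditioning, is at most

$$(8\lambda\varepsilon)^2+\tfrac94\lambda^2\Pr[W>4\lambda\varepsilon]+9\,\mathbb E\big[R^2\mathbf 1\{R>\lambda/2\}\big].$$

The first tail bound, and the integral of the second, show that the last two terms are $\lambda^2\cdot o(1)$ as $C\to\infty$. The rate depends only on $\varepsilon$ and $\theta$. For large $C$, their sum is at most $\lambda^2\varepsilon^2$. $\square$

### D.3 Proof of the Theorem

Theorem 2(a) gives $\Pr[\tau>T]\ge1-\delta\ge1/2$. For every $t\le T$, Lemma 5 then implies

$$\mathbb E\big[\|\bar g_t-\nabla F(w_t)\|^2\mid\tau>T\big]\le130\lambda^2\varepsilon^2=\frac{c\,\varepsilon\nu^2}{1-2\theta},\tag{8}$$

with $c=8320$. By smoothness and $\eta=1/L$, every execution satisfies

$$F(w_{t+1})\le F(w_t)-\frac1{2L}\|\nabla F(w_t)\|^2+\frac1{2L}\|\bar g_t-\nabla F(w_t)\|^2.\tag{9}$$

Summing (9) over $t$ and applying (8) proves the first bound. Under strong convexity, $\|\nabla F(w_t)\|^2\ge2\mu_F(F(w_t)-F^*)$. Substituting this into (9), applying (8) and summing the geometric series proves the second. $\square$
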